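# Chain Graph Equilibria and the Limits of Structural Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the feedback interpretation of a chain graph, intervention within a chain component has the same effect as conditioning. We ask whether this rule can be reproduced by uniquely solvable structural equations, one for each variable, allowing cycles and arbitrarily dependent errors. For binary variables with pairwise couplings we prove two impossibility results. First, on every graph of maximum degree $\Delta$, with couplings of common size $\beta$ and arbitrary signs, exact reproduction fails for some main effects once $\beta\Delta$ exceeds an absolute constant. Second, on regular graphs of growing degree, with positive couplings $b/\Delta$ and no main effects, there is a sharp threshold for approximation. The interventional margins of each fixed order can be reproduced with vanishing error if and only if $b\le 1$. For complete graphs and $b<1$, a threshold model with feedback attains vanishing error even in total variation.

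KEYWORDS: Causal model; chain graph; intervention theory; Ising model; phase transition; structural equation model.

## 1 Introduction

A causal directed acyclic graph (DAG) can be described by an intervention formula or by structural equations. The equations assign to each unit an outcome under every intervention, and this is the usual basis for counterfactual reasoning. The same construction works in the presence of cycles, provided that the equations remain uniquely solvable (Bongers *et al.* 2021).

Lauritzen and Richardson (2002) derived an intervention formula for chain graphs from the equilibria of Gibbs samplers and related dynamics. Their interpretation now underlies work on contagion in networks (Ogburn *et al.* 2020) and has been extended to confounded systems (Teh *et al.* 2026). They also compared it with linear simultaneous equations, and found that the two readings of a given system generally disagree. This leaves the possibility that some other system, non-linear and with dependent errors, always reproduces the chain graph formula.

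Several earlier results bear on this question. Richardson (1998) showed that the independence structure of a chain graph need not be that of any DAG with hidden and selection variables. Econometric work on coherency determines when simultaneous equations of specified forms have unique solutions (Heckman 1978; Lewbel 2007). Brock and Durlauf (2001) found multiple equilibria above a critical coupling in a particular logit model. Closest to our approach, Kang and Tian (2006) and Tian *et al.* (2006) derived inclusion–exclusion inequalities for the intervention distributions of DAGs with hidden variables. To our knowledge, this literature gives no bound in terms of degree on the couplings that structural equations of unrestricted form can reproduce.

In Section 4 we obtain such a bound for binary pairwise models. If all couplings have size $\beta$, and the formula can be reproduced exactly for all main effects, then $\beta\Delta$ is at most an absolute constant. This holds for every graph, including trees, and every pattern of signs.

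In Section 5 we allow approximation. For regular graphs of large degree, with equal positive couplings and no main effects, we locate the boundary exactly at $\beta\Delta=1$. For any fixed larger value, experiments on a bounded number of variables separate the chain graph model from every structural system by a margin that does not shrink as the graph grows.

## 2 Basic Concepts and Notation

### 2.1 Binary chain components

Consider a chain component $V$ with its parents held fixed. We assume that its variables take values $\pm1$ and have distribution

$$P(x)\propto\exp\Big\{\sum_{v}h_vx_v+H_V(x)\Big\},\qquad H_S(x)=\sum_{\{u,w\}\subseteq S}J_{uw}x_ux_w. \tag{1}$$

The matrix $J$ of *couplings* is symmetric with zero diagonal, and its non-zero entries define the undirected edges. The *main effects* $h_v$ absorb the influence of the parents. According to Lauritzen and Richardson (2002, Section 6), the intervention $X_A\leftarrow x_A$ produces the distribution $P(\cdot\mid x_A)$.

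We write $x_{-B}$ for $x_{V\setminus B}$, $J_S$ for the submatrix on $S$, and $x^R$ for $x$ with the signs in $R$ reversed. For fixed $x$, put $\lambda_u=P(x^{\{u\}})/P(x)$ and $\theta_{uw}=\exp(4J_{uw}x_ux_w)$. Then

$$P(x_B\mid x_{-B})=\frac1{Z_B(\lambda)},\qquad Z_B(\lambda)=\sum_{T\subseteq B}\ \prod_{u\in T}\lambda_u\prod_{\{u,w\}\subseteq T}\theta_{uw}. \tag{2}$$

As $h$ varies, $\lambda$ ranges over all positive vectors.

### 2.2 Structural systems

A *structural system* is a set of assignments

$$X_v\leftarrow g_v(X_{-v},U),\qquad v\in V,$$

where $U$ is an arbitrary random element. Each equation may involve all the other variables and the whole of $U$. The intervention $X_A\leftarrow x_A$ replaces the equations for $A$ by constants.

The system *represents* $P$ if, under every intervention including the empty one, it almost surely has exactly one solution, and this solution has distribution $P(\cdot\mid x_A)$.

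We call $J$ *structural* if (1) has a representation for every $h$. The system may depend on $h$ in any way. If $J$ is structural then so is each $J_S$, since we may set the variables outside $S$ and adjust $h$ to compensate.

For comparison, a centred Gaussian distribution with concentration matrix $K$ always has a representation. Take $U\sim\mathcal N(0,K)$ and solve row $v$ of $KX=U$ for $X_v$. With $B=V\setminus A$, the solution after intervention is $K_{BB}^{-1}(U_B-K_{BA}x_A)$, which has the required distribution. This is the familiar form of a conditional autoregression with correlated residuals.

To measure approximation, let $\pi(x_T\,\|\,x_A)$ be the probability that, after $X_A\leftarrow x_A$, the system has exactly one solution and this solution equals $x_T$ on $T$. Define

$$\epsilon_r(P)=\inf\ \max\big|\pi(x_T\,\|\,x_A)-P(x_T\mid x_A)\big|.$$

The infimum is over all systems. The maximum is over all $x$ and all disjoint $A,T$ with $|T|\le r$. Taking $T=\emptyset$ shows that failure of unique solvability is permitted, but counts as error.

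## 3 Constraints Implied by Structural Equations

If a system represents $P$, the equations in $B$ all hold at $x$ with probability $P(x_B\mid x_{-B})$. Hence, for disjoint $B$ and $D$,

$$\Pr(\text{at }x,\text{ all equations in }B\text{ hold and all in }D\text{ fail})=\sum_{A\subseteq D}\frac{(-1)^{|A|}}{Z_{A\cup B}(\lambda)}. \tag{3}$$

For recursive systems, non-negativity of such sums is Lemma 4 of Kang and Tian (2006). We also need a version for margins that tolerates error. Put

$$Q_S(x_S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\frac{P(x_S)}{P(x_A)}.$$

Summing over $x_S$ gives $\sum_A(-1)^{|S\setminus A|}2^{|A|}=1$.

**Lemma 1** *Let $|S|=k$. If a system satisfies $|\pi(x_T\,\|\,x_A)-P(x_T\mid x_A)|\le\epsilon$ for all disjoint $A,T\subseteq S$, then $Q_S(x_S)\ge-2\cdot4^k\epsilon$.*

**Proof** Let $\Omega$ be the event that each intervention $X_A\leftarrow x_A$, $A\subseteq S$, gives a unique solution. Then $\Pr(\Omega)\ge1-2^k\epsilon$. On $\Omega$, let $y$ be the solution for $A=S$, and let $D\subseteq S$ index the original equations that fail at $y$.

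By uniqueness, the solution for $A$ agrees with $x$ on $S$ if and only if it equals $y$, and this happens if and only if $D\subseteq A$. Thus $\Pr(\Omega,D\subseteq A)$ is within $(2^k+1)\epsilon$ of $P(x_S)/P(x_A)$. The alternating sum of these probabilities is $\Pr(\Omega,D=S)\ge0$. □

For example, take the chain graph $a\to c\text{ — }d\leftarrow b$, at parent values giving $h=0$. Then $Q_{\{c,d\}}=1-3P$, so no representation exists if $X_c=X_d$ with probability above $2/3$. In a large graph, much weaker dependence is enough to preclude a representation, as we now show.

## 4 Exact Representation

### 4.1 The couplings at one vertex

We use the inequalities of Markov and Chebyshev (Borwein and Erdélyi 1995). If a polynomial $p$ of degree $n\geq1$ maps $[0,1]$ into itself, then $|p'|\le n^2$ on $[0,1]$, and its leading coefficient is at most $4^{n-1}$ in absolute value.

**Proposition 1** *Let $J$ be structural and let $v$ have $k\ge1$ neighbours. Then*

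$$\sum_u|J_{uv}|\le\tfrac12\log(k+1).$$

*If no two of these neighbours are adjacent, then also*

$$k!\prod_{u\in\mathrm{ne}(v)}\big(e^{4|J_{uv}|}-1\big)\le4^k.$$

**Proof** Let $S=\mathrm{ne}(v)$ and choose $x$ so that $\theta_u:=\theta_{uv}=e^{4|J_{uv}|}$ for $u\in S$. Write $\theta\lambda=(\theta_u\lambda_u)_{u\in S}$, so that $Z_{A\cup\{v\}}(\lambda)=Z_A(\lambda)+\lambda_vZ_A(\theta\lambda)$ for $A\subseteq S$. Let $f(q)$ be $(-1)^k$ times the coefficient of $\prod_{u\in S}\lambda_u$ in the Taylor series of

$$\{(1-q)Z_S(\lambda)+qZ_S(\theta\lambda)\}^{-1}.$$

Apply (3) with $D=S$ and $\lambda_v=q/(1-q)$. The probability for $B=\{v\}$ lies between zero and the probability for $B=\emptyset$. Divide by $\prod_{u\in S}\lambda_u$ and let these $\lambda_u$ tend to zero. The mixed differences become mixed derivatives, giving

$$0\le(1-q)f(q)\le f(0),\qquad 0\le q\le1.$$

Expansion as a geometric series shows that $f$ is a polynomial of degree $k$ with leading coefficient $k!\prod(\theta_u-1)$. It is therefore not identically zero, so $f(0)>0$. Rescaling $\lambda$ gives $f(1)=f(0)\prod\theta_u$.

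Thus $p(q)=(1-q)f(q)/f(0)$ has degree $k+1$, maps $[0,1]$ into itself, and satisfies $p'(1)=-\prod\theta_u$. Markov's inequality gives the first assertion. If $S$ contains no edge, then $Z_S=\prod(1+\lambda_u)$ and $f(0)=1$, and Chebyshev's inequality gives the second. □

For instance, a star with 100 leaves is not structural when each conditional odds ratio $e^{4J_{uv}}$ is $1.11$.

To remove the logarithm on an arbitrary graph we must deal with the edges among the neighbours. We give one obstruction for neighbours whose energy $H_S$ is small, and another for those whose energy is large.

### 4.2 Neighbours with small energy

**Lemma 2** *Let $J$ be structural and let $S$ consist of $k\geq1$ vertices $u$ with $|J_{uv}|=\beta>0$. Then*

$$2^k\exp(\min H_S)\le(1+2\beta k/\pi)\cosh\{\pi^2/(4\beta)\}.$$

**Proof** Consider the model on $S\cup\{v\}$ with main effect $t$ at $v$ and zero elsewhere. Its margin on $S$ satisfies

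$$1/P(x)\propto e^{-H_S(x)}\operatorname{sech}\{t+\ell(x)\},\qquad \ell(x)=\sum_{u\in S}J_{uv}x_u.$$

Let $\chi(x)=\prod_{u\in S}x_u$. Every term of $Q_S(x)/P(x)$ other than $1/P(x)$ omits a coordinate, so $\sum_x\chi Q_S/P=\sum_x\chi/P$. By Lemma 1, $Q_S$ is a probability distribution. Therefore $|\sum_x\chi/P|\le\max(1/P)$, and so

$$\Big|\sum_x\chi(x)e^{-H_S(x)}\operatorname{sech}\{t+\ell(x)\}\Big|\le e^{-\min H_S}\operatorname{sech}\{(|t|-\beta k)_+\}.$$

The right-hand side has integral $(\pi+2\beta k)e^{-\min H_S}$ over $t$.

Multiply the sum on the left by $e^{i\tau t}$, with $\tau=\pi/(2\beta)$, and integrate using

$$\int e^{i\tau t}\operatorname{sech}(t+\ell)\,dt=\pi e^{-i\tau\ell}\operatorname{sech}(\pi\tau/2). \tag{4}$$

At this frequency, $e^{-i\tau\ell(x)}$ equals $\chi(x)$ times a constant of modulus one. The integral thus has modulus $\pi\operatorname{sech}(\pi\tau/2)\sum_xe^{-H_S(x)}$. Since $H_S$ averages to zero, the last sum is at least $2^k$ by Jensen's inequality. □

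### 4.3 Neighbours with large energy

We first bound the alternating sums in (3). The proof uses the standard inductive method for excluding zeros of partition functions; see Barvinok (2016).

**Lemma 3** *Suppose $|J_{uw}|\le\beta$ for all $u,w$, and $|\lambda_u|\le\frac12e^{-4\beta|B|}$ for $u\in B$. Then*

$$\Big|\sum_{A\subseteq B}\frac{(-1)^{|A|}}{Z_A(\lambda)}\Big|\le\prod_{u\in B}6e^{4\beta|B|}|\lambda_u|.$$

**Proof** Allow $\lambda$ to be complex. We show by induction on $|B|$ that $Z_B\ne0$ and $|Z_B/Z_{B\setminus u}-1|\le\frac12$ for $u\in B$. Put $\lambda_w(t)=\theta_{uw}^t\lambda_w$, so that

$$Z_B(\lambda)=Z_{B\setminus u}\{\lambda(0)\}+\lambda_uZ_{B\setminus u}\{\lambda(1)\}.$$

The inductive hypothesis applies to $B\setminus u$ for $0\le t\le1$ and gives

$$|\lambda_w\partial_w\log Z_{B\setminus u}|=|1-Z_{B\setminus\{u,w\}}/Z_{B\setminus u}|\le1.$$

Hence $\log Z_{B\setminus u}$ changes by at most $4\beta|B|$ along the path, which completes the induction.

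It follows that $|Z_A|\ge2^{-|A|}$ for $A\subseteq B$. The alternating sum is thus analytic and bounded by $3^{|B|}$ on the polydisc. It vanishes whenever some $\lambda_u=0$, so Schwarz's lemma in each variable gives the result. □

The next argument shows that two opposite configurations with large local fields force a failure of uniqueness. We need this for fields of either sign. For the negative sign we use the fact that a unique sink orientation of a cube also has a unique source (Szabó and Welzl 2001), which is rederived in the proof.

**Lemma 4** *Let $J$ be structural with $|J_{uw}|\le\beta\le1$, and let $|S|=m\ge1$. Suppose that, for some configuration $x$, sign $s$ and number $L\ge8$,*

$$s\,x_u\sum_{w\in S}J_{uw}x_w\ge L\quad\text{for all }u\in S.$$

*Then $L^2\le128\beta m$.*

**Proof** Take a representation of the model on $S$ with $h=0$. Put $n=\lfloor L/(8\beta)\rfloor$. As $8\le L\le\beta m$, we have $L/(16\beta)\le n\le m/8$. Call $sx_u$ the *likely* value of $u$. At any $x^R$ with $|R|\le n$, the conditional odds on the other value are at most

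$$e^{-2(L-2\beta n)}\le e^{-3L/2}.$$

If $s=1$, call a vertex *good* at a configuration when its equation holds there. If $s=-1$, call it good when its equation fails. Otherwise call it *bad*.

For each $W\subseteq S$, almost surely exactly one $R\subseteq W$ makes all of $W$ good at $x^R$. For $s=1$ this is unique solvability. For $s=-1$, the equations in $B\subseteq W$ hold for exactly $2^{|W\setminus B|}$ choices of $R$, so the required count is $\sum_B(-1)^{|B|}2^{|W\setminus B|}=1$.

For $R\subseteq W$, let $E(R,W)$ be the event that at $x^R$ all of $R$ is good and all of $W\setminus R$ is bad. We claim that

$$\Pr E(R,W)\le e^{-Ln/4}\quad\text{when }|W|=n. \tag{5}$$

For either sign, this event says that the equations hold for those vertices of $W$ that have unlikely values, and fail for those that have likely values. One of these two groups, say $B$, has at least $n/2$ members.

- If $B$ is the first group, reversing its members one at a time shows that their equations all hold with probability at most $e^{-3L|B|/2}$.
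- If $B$ is the second group, apply (3) and Lemma 3 at $x^R$. Since $4\beta|B|\le L/2$, their equations all fail with probability at most $(6e^{-L})^{|B|}\le e^{-L|B|/2}$.

This proves (5).

Next, by inclusion–exclusion, the uniqueness property for a set $W'$ can be written

$$\sum_{W\subseteq W'}\ \sum_{R\subseteq W}(-1)^{|W\setminus R|}1_{E(R,W)}=1.$$

As this holds for all $W'$, the inner sum is one for $W=\emptyset$ and zero otherwise. Sum it over all $W$ with $|W|<n$. Writing $D(R)$ for the bad set at $x^R$, we obtain

$$\sum_{R:\ R\cap D(R)=\emptyset}\ \ \sum_{B\subseteq D(R):\ |R|+|B|<n}(-1)^{|B|}=1. \tag{6}$$

Suppose no event $E(R,W)$ with $|W|=n$ occurs. Then each $R$ in (6) with $|R|<n$ satisfies $|R|+|D(R)|<n$. Its inner sum runs over all subsets of $D(R)$, and vanishes unless $D(R)=\emptyset$. Hence some configuration at Hamming distance less than $n$ from $x$ has every vertex good.

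The same reasoning applies to $-x$. The two configurations so obtained would be distinct, contrary to uniqueness for $W=S$. So almost surely one of at most $2\cdot3^m$ events satisfying (5) occurs. This gives $Ln/4\le\log(2\cdot3^m)\le2m$, and hence $L^2\le128\beta m$. □

**Corollary 1** *If $J$ is structural, $|J_{uw}|\le\beta\le1$ and $|S|=m\ge1/\beta$, then $\max|H_S|\le12m\sqrt{\beta m}$.*

**Proof** Put $L=12\sqrt{\beta m}$ and suppose $sH_S(x)>Lm$. Repeatedly delete a vertex that violates the inequality of Lemma 4 within the remaining set. Each deletion lowers $sH$ by less than $L$, so a non-empty set survives. This contradicts Lemma 4. □

### 4.4 Arbitrary graphs

We combine the two obstructions by sampling the neighbours of a vertex. Counting four-cycles, as in the theory of quasi-random graphs (Chung *et al.* 1989), controls the energy of the sample.

**Theorem 1** *Let a graph have maximum degree $\Delta\geq1$, with couplings $\pm\beta$ on its edges in any pattern of signs. If*

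$$\beta\Delta>\min\{10^{15},\ \tfrac12\log(\Delta+1)\},$$

*then there are main effects for which no structural system represents (1). For a graph without triangles, $\beta\Delta>e$ suffices.*

**Proof** Suppose $J$ is structural. Proposition 1 gives $\beta\Delta\le\frac12\log(\Delta+1)$. Without triangles it gives $\Delta!\,\beta^\Delta\le1$, so $\beta\Delta\le e$. It remains to exclude $\beta\Delta>10^{15}$. In that case the logarithmic bound forces $\Delta>10^{15}$ and then $\beta<10^{-5}$.

Let $N$ be the set of neighbours of a vertex of degree $\Delta$. Since $H_N$ is multilinear, the bound of Corollary 1 holds throughout $[-1,1]^N$. For $y,z$ in this cube,

$$|y^\top J_Nz|=2\,\big|H_N\{(y+z)/2\}-H_N\{(y-z)/2\}\big|\le48\Delta\sqrt{\beta\Delta}.$$

Taking $y$ and $z$ to be rows of $J_N/\beta$ gives

$$\operatorname{tr}J_N^4=\sum_{u,w\in N}J_{uw}(J_N^3)_{wu}\le48(\beta\Delta)^{7/2}.$$

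Choose $S\subseteq N$ uniformly among sets of size $k=\lceil10/\beta\rceil$, so that $10\le\beta k\le11$. The trace is a sum over closed walks of length four. A walk with four distinct vertices lies in $S$ with a common probability of at most $(k/\Delta)^4$. The other walks have weights in $[0,\beta^4]$, and at most $2k^3$ of them lie in $S$. Therefore

$$\mathbf E\operatorname{tr}J_S^4\le48(\beta k)^4(\beta\Delta)^{-1/2}+2\beta(\beta k)^3<1/16.$$

For some $S$, all eigenvalues of $J_S$ thus lie in $[-\frac12,\frac12]$, and $|H_S|\le k/4$. Lemma 2 now gives

$$\frac{4.4}{\beta}\le k\Big(\log2-\frac14\Big)\le\log\Big(1+\frac{22}\pi\Big)+\frac{\pi^2}{4\beta}\le2.1+\frac{2.5}\beta,$$

which is false for $\beta<10^{-5}$. □

## 5 Approximate Representation

### 5.1 The critical coupling

Theorem 1 allows the main effects to be chosen unfavourably, and does not bound the size of the discrepancy. For regular graphs with positive couplings we can overcome both limitations and find the best constant.

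**Theorem 2**

(i) *For every $r$ and $\epsilon>0$ there is an $\eta>0$ with the following property. If $\sum_u|J_{uv}|\le1$ for all $v$ and $\max|J_{uv}|\le\eta$, then $\epsilon_r(P)<\epsilon$ for all main effects.*

(ii) *For every $b>1$ there are $r$, $\Delta_0$ and $\delta>0$ with the following property. On every $\Delta$-regular graph with $\Delta\ge\Delta_0$, the model with couplings $b/\Delta$ and $h=0$ has $\epsilon_r(P)\ge\delta$. The bound holds even if interventions and outcomes are confined to a suitable set of $r$ vertices.*

*In particular, along any sequence of regular graphs with $\Delta\to\infty$, couplings $b/\Delta>0$ and $h=0$, we have $\epsilon_r(P)\to0$ for all $r$ if and only if $b\le1$.*

Both parts use standard mean-field estimates (compare Chatterjee 2007; Basak and Mukherjee 2017), which we derive in the form needed.

Suppose $\sum_u|J_{uv}|\le b$ and $|J_{uv}|\le\eta$, and let $X\sim P(\cdot\mid x_A)$. Put $M_u=\tanh\{h_u+(JX)_u\}$ for $u\notin A$, and $M_u=x_u$ for $u\in A$. The residual $X_u-M_u$ has mean zero given $X_{-u}$, and variance at most one. Replacing $X_u$ by zero changes any other residual by at most $\eta$. Distinct residuals therefore have covariance at most $\eta$ in absolute value, and

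$$\mathbf E\{(JX)_v-(JM)_v\}^2\le(b+b^2)\eta. \tag{7}$$

For $T\subseteq V\setminus A$ with $|T|\le r$, the couplings within $T$ total at most $r^2\eta$ in absolute value. Conditioning on $X_{-T}$ thus gives

$$P(x_T\mid x_A)=\mathbf E\prod_{u\in T}\frac{1+x_uM_u}2+O(r^2\eta). \tag{8}$$

### 5.2 At and below the critical coupling

**Proof of Theorem 2(i)** Give the vertices independent uniform layers $L_v\in\{1,\dots,K\}$ and independent errors $U_v$, uniform on $[-1,1]$. Use the system

$$X_v\leftarrow\operatorname{sign}(M'_v-U_v),\qquad M'_v=\tanh\Big(h_v+K\sum_{u:\,L_u=L_v-1}J_{uv}X_u\Big).$$

It is recursive given the layers, and hence uniquely solvable under all interventions.

Fix an intervention. By Brouwer's theorem there is a vector $m$ with $m_A=x_A$ and $m_v=\tanh\{h_v+(Jm)_v\}$ for $v\notin A$. We show that, in both models, $X_T$ is close in distribution to independent variables with means $m_T$.

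The function $\omega(t)=2\tanh(t/2)$ is increasing, concave and 1-Lipschitz on $[0,\infty)$. It satisfies $\omega(t)<t$ for $t>0$, and $|\tanh y-\tanh z|\le\omega(|y-z|)$.

For the chain graph model put $d=\max_v\mathbf E|M_v-m_v|$. By (7) and Jensen's inequality, $d\le\omega(d+\sqrt{2\eta})$. Thus $d\to0$ as $\eta\to0$, and (8) gives the claim.

For the structural system put $M'_u=x_u$ on $A$. Define $t_1=2$, $t_{l+1}=\omega(t_l)$ and

$$d_l=\max_v\mathbf E\big[1_{L_v=l}\,(|M'_v-m_v|-t_l)_+\big].$$

Then $d_1=0$ and $t_l\to0$. With $I_u=1_{L_u=l}$, we have

$$\begin{aligned}\Big|K\sum_uJ_{uv}I_uX_u-(Jm)_v\Big|\le{}&t_l+K\sum_u|J_{uv}|I_u(|M'_u-m_u|-t_l)_+\\&+\Big|K\sum_uJ_{uv}I_u(X_u-M'_u)\Big|+\Big|\sum_uJ_{uv}(KI_u-1)m_u\Big|\\&+2\,\Big|\sum_u|J_{uv}|(KI_u-1)\Big|.\end{aligned}$$

Each of the last three quantities inside absolute value signs is a sum of centred, uncorrelated terms, with second moment at most $K\eta$. Hence $d_{l+1}\le Kd_l+4\sqrt{K\eta}$. For fixed $K$, every $d_l$ therefore tends to zero with $\eta$.

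Since $U_v$ is independent of $M'_v$, for $v\notin A$ we obtain

$$2\Pr\{X_v\ne\operatorname{sign}(m_v-U_v)\}=\mathbf E|M'_v-m_v|\le\frac1K\sum_{l\le K}t_l+\sum_{l\le K}d_l.$$

Choose $K$ large and then $\eta$ small. None of the estimates depends on the graph, the main effects or the intervention. □

### 5.3 Above the critical coupling

The obstruction is that a symmetric mixture of two distinct sequences of independent, identically distributed signs violates the inequality $Q_S\ge0$.

**Lemma 5** *For every $\gamma>0$ there is a $k$ such that the distribution*

$$P_\gamma(x)=\cosh\Big(\gamma\sum_{u\in S}x_u\Big)\Big/(2\cosh\gamma)^k,\qquad|S|=k,$$

*has $Q_S(x)<0$ for some $x$.*

**Proof** The margins of $P_\gamma$ have the same form. By Fourier inversion of (4),

$$\frac1{P_\gamma(x_A)}=\frac12\int\prod_{u\in A}\big(2e^{i\tau\gamma x_u}\cosh\gamma\big)\operatorname{sech}(\pi\tau/2)\,d\tau.$$

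Put $\zeta(\tau)=2e^{i\tau\gamma}\cosh\gamma-1$. If $x$ has $j+1$ positive and $j$ negative coordinates, then

$$\frac{Q_S(x)}{P_\gamma(x)}=\frac12\int|\zeta|^{2j}\operatorname{Re}\zeta\ \operatorname{sech}(\pi\tau/2)\,d\tau.$$

As $j\to\infty$, the probability measure proportional to $|\zeta|^{2j}\operatorname{sech}(\pi\tau/2)\,d\tau$ concentrates where $|\zeta|$ is nearly maximal. There $\zeta$ is near $-1-2\cosh\gamma$, so the integral is eventually negative. □

**Proof of Theorem 2(ii)** Take any sequence of regular graphs with $\Delta\to\infty$. For the moment let $b>0$ be arbitrary, and let $\mu=\mu(b)$ be the largest root of $\mu=\tanh(b\mu)$. Let $Y_v$ be the average of $X$ over the neighbours of $v$, so that $M_v=\tanh(bY_v)$. By (7), uniformly in $v$,

$$\mathbf E\Big|Y_v-\Delta^{-1}\sum_{u\in\mathrm{ne}(v)}M_u\Big|\to0. \tag{9}$$

Put $d=\max_v\mathbf E(|Y_v|-\mu)_+$. By (9) and concavity, $d\le\tanh\{b(\mu+d)\}-\mu+o(1)$. Hence $d\to0$.

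We next find a vertex at which $|Y_v|$ is close to $\mu$. The function

$$F(b)=|V|^{-1}\log\Big(2^{-|V|}\sum_xe^{H_V(x)}\Big)$$

is convex, with $F(0)=0$ and $0\le F'\le\frac12$. Moreover,

$$F'(b)=\frac1{2|V|}\sum_v\mathbf E\{Y_v\tanh(bY_v)\}\le\mu^2/2+o(1).$$

Let $I(\mu)$ be the relative entropy of a sign of mean $\mu$ with respect to a fair sign. Jensen's inequality, applied under independent signs of mean $\mu$, gives

$$F(b)\ge b\mu^2/2-I(\mu)=\tfrac12\int_0^b\mu(c)^2\,dc.$$

Together these bounds show that $F$ converges pointwise to this integral. By convexity, $F'(b)\to\mu^2/2$. We may therefore choose $v$ with $\mathbf E\{Y_v\tanh(bY_v)\}\ge\mu^2-o(1)$. Since $d\to0$, it follows that $|Y_v|\to\mu$ in mean.

Now fix $b>1$, put $\gamma=b\mu>0$, and take $k$ and $x$ from Lemma 5. Let $s$ be the sign of $Y_v$, with ties broken at random. By symmetry, $s$ is uniform.

By (9), the average of $\mathbf E(\mu-sM_u)$ over the neighbours of $v$ tends to zero. Also $\mathbf E(sM_u-\mu)_+\to0$ uniformly in $u$, since $d\to0$. So the average of $\mathbf E|M_u-s\mu|$ tends to zero. Let $S$ consist of the $k$ neighbours for which this expectation is smallest. Then (8) shows that the distribution of $X_S$ converges to

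$$\frac12\prod_{u\in S}\frac{1+\mu x_u}2+\frac12\prod_{u\in S}\frac{1-\mu x_u}2=P_\gamma(x).$$

Thus $Q_S(x)$ converges to a negative number depending only on $b$. As the sequence of graphs was arbitrary, Lemma 1 gives the result with $r=k$. □

### 5.4 The complete graph

On complete graphs, the location of the threshold is unchanged if we require agreement of the entire joint distribution.

**Proposition 2** *Let $0<b<1$, and let $P_n$ be the model on the complete graph with $n$ vertices, couplings $b/(n-1)$ and $h=0$. There are systems, uniquely solvable under every intervention, whose solutions differ in distribution from $P_n(\cdot\mid x_A)$ by $o(1)$ in total variation, uniformly in $A$ and $x_A$.*

The proof is in the appendix. It uses a threshold model in the sense of Granovetter (1978): each unit responds positively when enough of the others do. The solution is unique provided that no two units switch at the same count. The conditional probabilities of $P_n$ call for approximately $b$ switches per count at the centre of the range, which explains the role of the value one.

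## 6 Discussion

### 6.1 Dynamic versus static feedback

The dynamics of Lauritzen and Richardson (2002) generate (1), together with its intervention distributions, at every coupling strength. They use fresh randomness at each update. Our results show that this cannot in general be replaced by drawing the errors once and solving one equation for each variable. Allowing cycles, confounding and dependence on non-adjacent variables does not remove the obstruction.

### 6.2 Multiple solutions

Unique solvability is essential to these conclusions. Add an independent Gumbel variable to each $\log P(x)$, as in Papandreou and Yuille (2011), and let each equation maximize the result over its own coordinate. After intervention, the global maximizer over the remaining variables is a solution and has distribution $P(\cdot\mid x_A)$. There may, however, be other solutions, so an additional rule is needed to select this one.

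In the setting of Theorem 2(ii), any system that reproduces the intervention formula by such selection must, under some intervention, have several solutions with probability at least $\delta$.

### 6.3 Scope of the results

Theorem 1 is a necessary condition for exact representation, and we have not tried to optimize its constant. For couplings of unequal size we have proved only Proposition 1. Theorem 2 has a sharp constant, but its $r$ and $\delta$ depend on $b$, and its negative part assumes regularity and positive couplings. Proposition 2 does not cover $b=1$. All the impossibility results use interventions inside a chain component, so they do not restrict analyses that intervene only on its parents.

## Appendix: A Threshold Model for the Complete Graph

**Proof of Proposition 2** Put

$$\sigma(z)=\tfrac12[1+\tanh\{b(2z-1)\}],\qquad s=\sigma(1-\sigma),\qquad\rho=\sigma'=4bs.$$

Then $0<\rho\le b<1$. Let $\xi$ be standard normal, conditioned on $|\xi|\le n^{1/4}$, and define

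$$N(k)=\Big\lfloor n\sigma(k/n)+\xi\sqrt{n\,s(k/n)\{1-\rho(k/n)\}}\Big\rfloor,\qquad-1\le k\le n.$$

Before rounding, the increments are $\rho(k/n)+O(n^{-1/4})$. So for large $n$, $N(k)$ lies in $[0,n]$ and has increments zero or one.

Rank the vertices uniformly at random, independently of $\xi$. The equation for $v$ returns $+1$ exactly when its rank is at most $N(k)$, where $k$ is the number of other positive variables.

**Uniqueness.** Suppose an intervention sets $j$ variables to $+1$ and leaves a set $B$ of size $m$ free. Let $N_B(k)$ count the members of $B$ with rank at most $N(k)$. Consider a configuration with $y$ positive variables in $B$, and put $k=j+y$. It is a solution if and only if these variables have the $y$ lowest ranks in $B$ and

$$N_B(k-1)=N_B(k)=y. \tag{10}$$

The function $i-N_B(i)$ has increments zero or one. It is at most $j-1$ at $i=j-1$, and at least $j$ at $i=j+m$. Condition (10) says that it steps from $j-1$ to $j$ at $k$, and this happens exactly once.

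**Reduction to the count.** Both the solution and $P_n(\cdot\mid x_A)$ are exchangeable on $B$. It therefore suffices to compare the distributions of the number $Y$ of positive variables in $B$, along an arbitrary sequence of interventions.

Let $y_0\in[0,m]$ solve $y_0=m\sigma\{(j+y_0)/n\}$. Passing to a subsequence, assume that $m/n\to\alpha$, that $(j+y_0)/n\to z$, and that $m$ is constant or tends to infinity. From now on, $s$ and $\rho$ are evaluated at $z$. If $m$ is constant, both distributions converge to the binomial with parameters $m$ and $\sigma(z)$. So assume $m\to\infty$.

**The chain graph model.** The log ratio of the probabilities of $y+1$ and $y$ is

$$\log\frac{m-y}{y+1}+2b\Big\{\frac{2(j+y)}{n-1}-1\Big\}.$$

This is $O(1/m)$ at $y_0$. Its derivative is everywhere at most $-c/m$ for some $c>0$, and equals $-\{1-\alpha\rho+o(1)\}/(ms)$ when $y-y_0=O(\sqrt m)$. Summing these log ratios shows that $(Y-y_0)/\sqrt m$ is tight. It also shows that, uniformly for $y-y_0=O(\sqrt m)$, the probability of $y$ is asymptotic to

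$$\phi\{y-y_0;\ ms/(1-\alpha\rho)\}, \tag{11}$$

where $\phi(\cdot\,;w)$ is the centred normal density with variance $w$.

**The threshold model.** Take $y$ in the same range and put $k=j+y$. Uniformly for $|N-n\sigma(k/n)|\le C\sqrt n$, the density of $\xi$ gives

$$p(N):=\Pr\{N(k)=N\}\sim\phi\{N-n\sigma(k/n);\ ns(1-\rho)\}$$

and $\Pr\{N(k-1)=N-1\mid N(k)=N\}\to\rho$.

Given $N(k)=N$, the event $N_B(k)=y$ has the hypergeometric probability

$$q(y\mid N)=\binom Ny\binom{n-N}{m-y}\Big/\binom nm.$$

Given this event too, rank $N$ belongs to $B$ with probability $y/N\to\alpha$. Hence (10) gives

$$\Pr(Y=y)\ge\{1-\alpha\rho+o(1)\}\sum_{|N-n\sigma(k/n)|\le C\sqrt n}p(N)\,q(y\mid N). \tag{12}$$

As $n\to\infty$ and then $C\to\infty$, the sum is asymptotic to $\phi\{y-m\sigma(k/n);\ ms(1-\alpha\rho)\}$. There are two cases.

- If $\alpha<1$, Stirling's formula gives $q(y\mid N)\sim\phi\{y-mN/n;\ ms(1-\alpha)\}$. The sum is then a Riemann sum for a normal convolution, with variance asymptotic to $ms(1-\alpha)+\alpha ms(1-\rho)$.
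- If $\alpha=1$, regard $q(y\mid N)(m+1)/(n+1)$ as a function of $N$. It is a shifted beta-binomial distribution with mean $ny/m+O(1)$ and variance $o(n)$. The sum is therefore asymptotic to the normal approximation to $p$ at $ny/m$.

Finally, $y-m\sigma(k/n)=(1-\alpha\rho)(y-y_0)+o(\sqrt m)$. Substituting in (12) shows that $\Pr(Y=y)$ is at least $1-o(1)$ times (11), uniformly for $y-y_0=O(\sqrt m)$. By tightness under the chain graph model, the total variation distance tends to zero. □
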